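# Sampling Methods for Minimizing Rare Losses in Multi-Stage Influence Diagrams of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for influence diagrams usually guarantee a small additive error, which says little when the goal is to avoid a rare loss. We present a method that, with high probability, finds a strategy whose expected loss is within a factor $1+\epsilon$ of the minimum, however small the minimum is. It applies to diagrams with perfect recall and nonnegative losses. Its running time is polynomial in the input length and $1/\epsilon$ when the chance variables have bounded treewidth and the number $K$ of action sequences is bounded. Any number of variables may be observed at each stage, in an order unrelated to the tree decomposition. The method rests on a general approximation scheme for nested sums of bounded depth. The degree of the polynomial is $O(K)$. When the last stage consists of diagnoses scored by 0–1 tables, its number of actions can be replaced by a conflict number, which is 2 for classification. Under the randomized exponential-time hypothesis, the degree is optimal up to a constant factor, even at treewidth one.

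## Introduction

Many decision problems are about preventing something that seldom happens. We read a large number of sensors, choose a test, read more sensors, and finally commit to a diagnosis or a repair. One strategy may fail with probability $10^{-6}$ and another with probability $10^{-12}$. The purpose of the analysis is to tell them apart.

Ortiz & Kaelbling (2000) proposed sampling as a way to obtain provably near-optimal strategies in an *influence diagram (ID)* that is too hard to solve exactly. They analyzed one decision, treated each possible observation separately, and bounded the additive error. They regarded this as a building block for diagrams with several decisions. An additive guarantee, however, is informative only when the error is below the optimal expected loss, and that loss can be exponentially small in the size of the diagram.

Exact methods are unaffected by rarity, but they must eliminate variables in an order compatible with the flow of information (Jensen, Jensen, & Dittmer, 1994). Their tables can therefore be exponential in the number of observed variables even when the probability model is a tree.

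In this paper we remove both difficulties for diagrams with bounded treewidth and a bounded number of action sequences. The treewidth is that of the chance variables alone, with the information arcs ignored. We give a *fully polynomial randomized approximation scheme (FPRAS)* for the minimum expected loss, together with a strategy that is within a factor $1+\epsilon$ of optimal after every history (Theorem 2). Assuming the randomized exponential-time hypothesis, we also determine how the exponent of the running time must depend on the decisions (Theorem 3).

The optimal loss has the form $\sum\min\sum\min\cdots$, and each sum has exponentially many terms. The main obstacle is the nesting. Schemes for a single such sum rely on a short exact message that summarizes part of an observation. After one stage we no longer have such a message, because each term is itself the answer to a hard counting problem. We show that a *coarse* message, accurate only to a polynomial factor, survives every stage. Its entries are nested sums that can be estimated recursively. We use it only to choose sampling probabilities, so its inaccuracy increases the number of samples but introduces no bias.

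## Notation

We write $z_X$ for the restriction of an assignment $z$ to a set $X$ of variables. For a vector $u$ and a set $J$ of coordinates, $u_J$ is $u$ with all other coordinates set to zero. An estimate $\hat f$ of $f\ge0$ is *within a factor* $\lambda$ if $f/\lambda\le\hat f\le\lambda f$. We take $0/0=0$. The accuracy and confidence parameters $\epsilon$ and $\delta$ lie in $(0,1)$.

## Definitions

**Decision model** There are $H$ stages. At stage $t$ we see a set $O_t$ of chance variables and then choose one of $k_t\ge2$ values for the decision $A_t$. The sets $O_t$ are disjoint and may be empty. No variable in $O_t$ is a descendant of $A_t,\dots,A_H$. We assume perfect recall, so a strategy maps each history $(o_{\le t},a_{<t})$ to an action $a_t$.

**Probability and loss models** Each chance variable has a finite domain and a table of conditional probabilities given its parents, which may include decisions. The loss is a sum of nonnegative local terms, also given as tables. All entries are rational.

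The *chance graph* joins two chance variables when they occur in a common probability or loss table. We are given a tree decomposition of this graph in which every bag has at most $d$ joint assignments. The length of the whole input is $s$. If the treewidth is bounded, a decomposition with $d=s^{O(1)}$ can be found in polynomial time (Bodlaender, 1996). Domain sizes need not be bounded.

**Value of a strategy** Like Ortiz & Kaelbling, we do not divide by the probability of the observations. For a complete observation $o$ and an action sequence $a$, let

$$F_a(o)=\sum_{x}P(x,o\mid a)\,\mathrm{Loss}(x,o,a),$$

where $x$ ranges over assignments to the unobserved variables. A strategy $\pi$ that responds to $o$ with the sequence $a(o)$ has expected loss $L^\pi=\sum_oF_{a(o)}(o)$. Define

$$L_H(o,a)=F_a(o),\qquad L_{t-1}(o_{<t},a_{<t})=\sum_{o_t}\min_{a_t}L_t(o_{\le t},a_{\le t}).\tag{1}$$

By backward induction, the minimum expected loss is $L^*=L_0$.

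**Order of a diagram** The last stage is *diagnostic* if $A_H$ consists of any number of components, the $j$th of which affects only one loss term $\lambda_jM_j(A_{H,j},Y_j)$. Here $\lambda_j\ge0$, $M_j$ is a 0–1 table, and $Y_j$ is a chance variable. The other loss terms do not involve $A_H$.

A *conflict* of a table $M$ is a set $J$ of values of $Y$ such that every action has loss 1 on some member of $J$. The *conflict number* $h(M)$ is the largest size of an inclusion-minimal conflict, or 0 if there is none. For classification, where $M(a,y)=1$ exactly when $a\ne y$, it is 2 for any number of classes greater than one.

The *order* of the diagram is

$$K=k_1\cdots k_{H-1}\,h,$$

where $h=\max(2,\max_jh(M_j))$ if the last stage is diagnostic, and $h=k_H$ otherwise. For example, if we make three adaptive binary choices of tests and then label every hidden variable under Hamming loss, then $K=16$. Note that $H\le\log_2K$.

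## Nested Sums: Results

We work with a class of functions that contains (1) and also contains the auxiliary quantities needed to sample from it.

Fix an integer size parameter $S\ge2$. Let $T$ be a rooted binary tree whose $n\le S$ leaves are variables, each with at most $S$ values. We identify a node with the set of variables below it.

A *message function* on $T$ associates with each node $X$ a nonnegative vector $v_X(z_X)$ of dimension at most $S$. At a leaf, the vector is read from a table. At an internal node, each coordinate is a bilinear form, with nonnegative coefficients, in the vectors of the two children. All entries and coefficients are rationals with numerator and denominator at most $2^S$. The value of the function is a designated coordinate at the root.

A *combiner of order $h$* is a function $\varphi:\mathbb R_{\ge0}^k\to\mathbb R_{\ge0}$, with $k\le S$ and $\varphi(0)=0$, such that

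- **(C1)** $\varphi$ is nondecreasing in each argument;
- **(C2)** $\varphi(\lambda u)\le\lambda\varphi(u)$ for all $\lambda\ge1$;
- **(C3)** $\varphi(u)\le S\max_{|J|\le h}\varphi(u_J)$.

Condition (C3) is automatic when $k\le h$. By (C1) and (C2), if every argument is estimated within a factor $\lambda$, then so is the value.

Fix disjoint, possibly empty sets of variables $B_1,B_2,\dots$ and integers $h_1,h_2,\dots\ge2$. Put $K_t=h_1\cdots h_t$ and $K_0=1$. A *nested sum of depth 0* is a message function. A *nested sum of depth $t$* is

$$f=\sum_{z_{B_t}}g,\qquad g=\varphi(f_1,\dots,f_k),\tag{2}$$

where $\varphi$ has order $h_t$ and the $f_i$ are nested sums of depth $t-1$ on $T$. The variables outside $B_1\cup\dots\cup B_t$ are *free* in $f$. The sets $B_t$ may be scattered arbitrarily over the leaves.

**Lemma 1** *For some $S=(sd)^{O(1)}$, each $L_t(\cdot,a_{\le t})$ is a nested sum of depth $H-t$. The sets $B_1,B_2,\dots$ are $O_H,O_{H-1},\dots$, and the orders are $h,k_{H-1},k_{H-2},\dots$.*

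**Proof.** Make the tree decomposition rooted and binary, with an empty root bag and one leaf for each table. Add a leaf for each observed variable, holding the indicator that the variable equals its observed value. This observed value is the variable of that leaf in $T$. Every other leaf gets a dummy variable with one value.

Fix $a$ and run variable elimination on pairs, with componentwise addition and the product

$$(p,c)(p',c')=(pp',\,pc'+cp').$$

A probability or indicator $p$ enters as $(p,0)$, and a loss term $c$ enters as $(1,c)$. Each message has at most $2d$ entries and is bilinear, with nonnegative coefficients, in the messages of the children. The second component at the root is $F_a(o)$. Thus every $F_a$ is a message function on the same tree. The minimum of $k$ arguments is a combiner of order $k$, which proves the lemma when the last stage is not diagnostic.

For a diagnostic last stage, use the innermost combiner

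$$\varphi(u)=u_0+\sum_j\lambda_j\varphi_{M_j}(u^j),\qquad \varphi_M(u)=\min_a\sum_yM(a,y)u_y.$$

Here $u^j_y=P(Y_j=y,o\mid a_{<H})$, and $u_0$ is the contribution of the other loss terms to $F_a(o)$. The same construction shows that these are message functions. Conditions (C1) and (C2) are clear.

For (C3), consider a table $M$ with $q$ values of $Y$. If it has no conflict, then $\varphi_M=0$. Otherwise, sort the values by decreasing $u_y$ and take the shortest prefix that is a conflict. Let $\theta$ be the last entry of $u$ in this prefix. Some action has zero loss on all earlier values, so $\varphi_M(u)\le q\theta$. The prefix contains a minimal conflict $J$, and $\varphi_M(u_J)\ge\theta$. Hence each summand of $\varphi(u)$ is at most its number of arguments times $\max_{|J|\le h}\varphi(u_J)$. Adding these bounds gives (C3). ∎

The next lemma constructs the coarse messages. Define

$$D_0=S,\quad\rho_0=1,\qquad D_t=(9S^3D_{t-1})^{h_t},\quad\rho_t=2S\rho_{t-1}D_{t-1}.$$

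We have $(\log D_t)/K_t=(\log D_{t-1}+\log 9S^3)/K_{t-1}$. Since $K_t$ at least doubles at each step, both $D_t$ and $\rho_t$ are $S^{O(K_t)}$.

Given a node $X$, we write the arguments of a function as $(x,y)$, with $x$ inside $X$ and $y$ outside.

**Lemma 2** *Let $f$ be a nested sum of depth $t$ and let $X$ be a node of $T$.*

*(a) There are at most $D_t$ nested sums $\Phi_j$ of depth $t$ on the subtree at $X$, and functions $\Psi_j$ with values in $\{0\}\cup[2^{-4S^2},2^{4S^2}]$, such that for all $x,y$,*

$$\max_j\Phi_j(x)\Psi_j(y)\le f(x,y)\le\rho_t\sum_j\Phi_j(x)\Psi_j(y).\tag{3}$$

*(b) If $t\ge1$ and $g$ is the summand in (2), there are at most $D_t$ functions $g_j$, and 0–1 functions $I_j$, such that for all $x,y$,*

$$\max_jg_j(x)I_j(y)\le g(x,y)\le\rho_t\max_jg_j(x)I_j(y).\tag{4}$$

*Each $g_j$ is a combiner of order $h_t$ applied to nested sums of depth $t-1$ on the subtree at $X$.*

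*The new nested sums use the sets $B_i\cap X$, the same orders and the same $S$. Descriptions of the $\Phi_j$ and $g_j$ can be listed in $S^{O(K_t)}$ operations.*

**Proof.** We use induction on $t$. For $t=0$, the value at the root is linear in $v_X$, so

$$f(x,y)=\sum_jv_{X,j}(x)\Psi_j(y).$$

Each $\Psi_j(y)$ is a sum of at most $S^{2S}$ products of at most $2S$ entries and coefficients. It therefore lies in the stated range. Take $\Phi_j=v_{X,j}$.

Let $t\ge1$, and let $\Phi_{ir},\Psi_{ir}$ be the functions given by (a) for $f_i$. An index $j$ consists of

- a nonempty set $J$ of at most $h_t$ arguments of $\varphi$, and
- for each $i\in J$, an index $r_i$ and a power of two $c_i\in[2^{-4S^2},2^{4S^2}]$.

There are at most $9S^3D_{t-1}$ triples $(i,r_i,c_i)$, and hence at most $D_t$ indices. Put $u_i(x)=c_i\Phi_{ir_i}(x)$ for $i\in J$ and $u_i(x)=0$ otherwise. Define

$$g_j(x)=\varphi(u(x)),\qquad I_j(y)=\mathbf 1\big[\Psi_{ir_i}(y)\ge c_i\text{ for all }i\in J\big].$$

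Rescaling some arguments and zeroing the others preserves (C1) and (C2). At most $h_t$ arguments remain, so $g_j$ has the required form.

If $I_j(y)=1$, the left side of (3) gives $u_i(x)\le f_i(x,y)$ for all $i$. By (C1), $g_j(x)\le g(x,y)$. This is the left side of (4).

For the right side, fix $(x,y)$ with $g(x,y)>0$. Choose $J$ attaining the maximum in (C3) at $(f_1,\dots,f_k)$, and discard its members with $f_i=0$. The set remains nonempty because $\varphi(0)=0$. For $i\in J$, let $r_i$ maximize $\Phi_{ir}(x)\Psi_{ir}(y)$, and let $c_i$ be the largest power of two not exceeding $\Psi_{ir_i}(y)$. The resulting index has $I_j(y)=1$, and (3) gives

$$f_i(x,y)\le2\rho_{t-1}D_{t-1}\,u_i(x)\qquad(i\in J).$$

Applying (C3), (C1) and (C2) in turn yields $g(x,y)\le\rho_tg_j(x)$. This proves (b).

Finally, let $\Phi_j$ be the sum of $g_j$ over the variables in $B_t\cap X$. Let $\Psi_j$ be the sum of $I_j$ over the variables in $B_t\setminus X$. The sum of $g_jI_j$ over $B_t$ is then $\Phi_j\Psi_j$. Summing the inequalities $g_jI_j\le g\le\rho_t\sum_jg_jI_j$ gives (3). Each $\Psi_j$ is an integer between $0$ and $S^S$, so it lies in the stated range. The descriptions are obtained by enumerating the indices. ∎

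We never compute $\Psi_j$ or $I_j$. The methods below use only the $g_j$.

## Sampling Methods

Until the end of the proof of Theorem 1, we count arithmetic operations, evaluations of combiners and draws of uniform integers as single operations.

### Merging Method

Fix a nested sum $f$ of depth $t\ge1$ and values for its free variables. Algorithm 1 replaces its outermost sum by a short weighted list. A partial assignment is likely to be kept if it accounts for a large share of some $g_j$. Let $\beta=4\rho_t(D_t+1)$ and $N=n\beta$.

---

**Algorithm 1** Merging Method

1. Give each leaf in $B_t$ the list of all its values. Give each free leaf its prescribed value, and each remaining leaf the empty assignment. All weights are 1.
2. For each internal node $X$, children first:
   - (a) Form all pairs of entries from the two children's lists, joining assignments and multiplying weights. Call the results $(x_i,w_i)$, $i=1,\dots,R$.
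   - (b) For each $i$ and each $g_j$ given by Lemma 2 at $X$, obtain an estimate $\hat g_j(x_i)$.
   - (c) Let $\sigma_i=\max_j\big[w_i\hat g_j(x_i)\big/\sum_{i'}w_{i'}\hat g_j(x_{i'})\big]$. Let $p_i$ be the probability distribution proportional to $1+\lfloor R\sigma_i\rfloor$.
   - (d) Draw $N$ indices independently from $p$. For each index $i$ drawn, put $x_i$ in the list of $X$ with weight $w_i/(Np_i)$.
3. Output the list of the root.

---

**Lemma 3** *Suppose the estimates in step 2(b) are always within a factor 2. Let $Z$ be the sum of $w\,g(z)$ over the entries $(z,w)$ of the output. Then $\mathbb E Z=f$ and $\mathbb E Z^2\le e f^2$.*

**Proof.** Consider a node $X$. The shares for each $j$ add up to at most 1, so $\sum_i\sigma_i\le D_t$. Hence $p_i\ge\sigma_i/(D_t+1)$.

Fix $i$ and an outside assignment $y$ with $g(x_i,y)>0$. Let $j$ attain the maximum in (4), so that $I_j(y)=1$. Using both sides of (4),

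$$w_ig(x_i,y)\le\rho_tw_ig_j(x_i)\le4\rho_t\sigma_i\sum_{i'}w_{i'}g_j(x_{i'})\le\beta p_i\sum_{i'}w_{i'}g(x_{i'},y).\tag{5}$$

The inequality between the first and last terms also holds when $g(x_i,y)=0$.

At any time, the lists that have not yet been merged belong to nodes that partition the variables. Define the *current total* by choosing one entry from each of these lists, multiplying $g$ by the chosen weights, and summing over all choices. It begins at $f$ and ends at $Z$. Step 2(a) does not change it.

Condition on everything before step 2(d) at $X$, and let $Z_0$ be the current total. Let $G(x)$ be the weighted sum of $g(x,y)$ over the choices $y$ from the other lists. Then $Z_0=\sum_iw_iG(x_i)$. Summing (5) with these weights gives

$$0\le w_iG(x_i)/p_i\le\beta Z_0.$$

The new total is the average of $N$ independent copies of this ratio, each with mean $Z_0$. Its mean is therefore $Z_0$, and its second moment is at most $(1+\beta/N)Z_0^2$. There are fewer than $n$ such steps, and $(1+1/n)^n\le e$. ∎

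### Nested Method

The values requested by Algorithm 1 involve only nested sums of smaller depth. Algorithm 2 obtains them recursively.

---

**Algorithm 2** Nested Method, with input $f$ and accuracy $\epsilon$

1. If $f$ has depth 0, compute it exactly and return it.
2. Run Algorithm 1 independently $m=\lceil1024/\epsilon^2\rceil$ times.
3. Estimate $g$ at every entry of every output list.
4. Return the average of the $m$ weighted sums, rounded within a factor $e^{\epsilon/4}$.

To estimate $g_j$ or $g$ in steps 2 and 3, apply its combiner to estimates of its arguments. Estimate each argument by the median of $O(\log Q)$ recursive calls with accuracy $\epsilon/2$, where $Q=mnN^2(D_t+1)S$.

---

**Theorem 1** *A nested sum of depth $t\ge1$ can be estimated, at any assignment to its free variables, within a factor $e^\epsilon$ with probability at least $1-\delta$, using*

$$S^{O(K_t)}\,\epsilon^{-O(t)}\log(2/\delta)$$

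*operations.*

**Proof.** We show by induction on the depth that Algorithm 2 succeeds with probability at least $3/4$. The median of $O(\log(2/\delta))$ runs then has the required confidence. Depth 0 is exact.

Every list has at most $N$ entries, so at most $Q$ arguments are estimated. By induction and Hoeffding's inequality, each median is within a factor $e^{\epsilon/2}$ except with probability $1/(8Q)$.

Consider an idealized run in which every inaccurate median is replaced by the true value. It agrees with the real run with probability at least $7/8$. In the idealized run, all estimates of $g$ and $g_j$ are within a factor $e^{\epsilon/2}<2$. Lemma 3 therefore applies to each of the $m$ independent lists.

By Chebyshev's inequality, the average of their exact totals differs from $f$ by more than $\epsilon f/8$ with probability at most $128/(m\epsilon^2)\le1/8$. (If $f=0$, every total is zero.) Outside this event the average is within a factor $e^{\epsilon/4}$ of $f$. Estimating $g$ contributes a factor $e^{\epsilon/2}$, and rounding contributes $e^{\epsilon/4}$. This proves correctness.

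Since $Q=S^{O(K_t)}\epsilon^{-2}$, the worst-case cost satisfies

$$\tau_t(\epsilon)\le S^{O(K_t)}\epsilon^{-3}\,\tau_{t-1}(\epsilon/2),\qquad\tau_0=S^{O(1)}.$$

We have $\sum_{i\le t}K_i\le2K_t$ and $t^2\le2K_t$. Hence $\tau_t(\epsilon)\le S^{O(K_t)}\epsilon^{-3t}$. ∎

For the combiners of Lemma 1, the bound in the theorem also holds for bit operations. Each resampling multiplies a weight by a ratio of integers of $O(\log Q)$ bits. Each combiner is rescaled at most $t$ times, so all its nonzero values lie within $2^{\pm O(t^2S^2)}$. Step 4 keeps the returned estimates short. Uniform integers can be drawn by truncated rejection, with a failure probability small enough to leave the median argument intact.

Theorem 1 is not specific to IDs. For instance, the number of accepting runs of a nondeterministic automaton on a word is a message function. With the combiner $\min(1,u)$, depth one counts the accepted words of a given length. Now split the positions of the word arbitrarily into two parts $x$ and $y$. For any threshold $\theta$, depth two gives an FPRAS for

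$$\sum_x\min\big(\theta,\ \#\{y:(x,y)\text{ is accepted}\}\big).$$

Neither (C1) nor (C2) can simply be dropped, unless NP = RP. The numbers of satisfied and of violated clauses in a formula with $m$ clauses are message functions. Applying $\mathbf 1[u\ge m]$ to the first, or $v\,\mathbf 1[u=0]$ to the second with $v\equiv1$, counts satisfying assignments.

### Strategy Selection

At each stage before the last, we estimate $L_t$ for every available action and take the action with the smallest estimate. At the last stage we act optimally by exact inference, one component at a time if the stage is diagnostic.

**Theorem 2** *Consider an ID with perfect recall, nonnegative losses, $H$ stages and order $K$, given with a tree decomposition of its chance graph whose bags have at most $d$ assignments. In time*

$$(sd)^{O(K)}\,\epsilon^{-O(H)}\log(2/\delta)$$

*a randomized algorithm outputs a number $\hat L$ and a deterministic program for a strategy $\hat\pi$. The program makes each decision within the same time bound. With probability at least $1-\delta$,*

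$$|\hat L-L^*|\le\epsilon L^*\qquad\text{and}\qquad L^{\hat\pi}\le(1+\epsilon)L^*.$$

*On the same event, after every history of positive probability, continuing with $\hat\pi$ gives conditional expected loss at most $1+\epsilon$ times the least possible.*

**Proof.** Let $\eta=\epsilon/(4H)$. There are at most $2^{O(s)}$ values $L_t(o_{\le t},a_{\le t})$ with $0\le t<H$. By Lemma 1 and Theorem 1, each can be estimated within a factor $e^\eta$, with failure probability at most $\delta$ divided by their number. This takes the stated time, because $(4H)^{O(H)}=2^{O(K)}$.

Draw one random string and use it for all these estimates. By the union bound, all of them are accurate with probability at least $1-\delta$. The program stores this string and computes an estimate only when it is needed. The number $\hat L$ is the estimate of $L_0$.

On the event that all estimates are accurate, the chosen action satisfies

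$$L_t(o_{\le t},a_{<t},\hat a_t)\le e^{2\eta}\min_{a_t}L_t(o_{\le t},a_{<t},a_t)$$

at every history. Backward induction in (1) shows that the unnormalized loss of continuing with $\hat\pi$ from stage $t$ is at most $e^{2\eta(H-t+1)}$ times the minimum. This factor is at most $e^{\epsilon/2}\le1+\epsilon$. Summing over $o_1$ gives the bound on $L^{\hat\pi}$. Dividing by $P(o_{\le t}\mid a_{<t})$ gives the conditional statement. ∎

If the utility is $U_{\max}-\mathrm{Loss}$, the guarantee reads $V^*-V^{\hat\pi}\le\epsilon\,(U_{\max}-V^*)$. It implies the usual additive guarantee, and it becomes stronger as the optimal strategy comes closer to perfection.

## Optimality of the Exponent

The *randomized exponential-time hypothesis* states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$. We use it for one-in-three satisfiability, which asks for an assignment with exactly one true literal in each clause. The sparsification lemma (Impagliazzo, Paturi, & Zane, 2001) and the linear-size reduction of Schaefer (1978) give the following consequence. For some $c_1>0$, no such algorithm decides instances with $m$ clauses in time $O(2^{c_1m})$.

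A *type* consists of numbers $k_1,\dots,k_{H-1}$ and a 0–1 table $M$ with $h(M)\ge2$. A diagram has this type if it has these action counts and ends with one diagnosis scored by $M$.

**Theorem 3** *Assume the randomized exponential-time hypothesis. There are constants $c>0$ and $K^\circ$ such that, for every fixed type of order $K\ge K^\circ$, the following hold even when the chance graph is a star.*

*(a) No bounded-error randomized algorithm estimates $L^*$ within a factor 2 in time $O(s^{cK})$.*

*(b) If one binary decision is added at the start, no such algorithm finds the first action of a strategy with $L^\pi\le2L^*$ in time $O(s^{cK})$.*

**Proof.** Take a one-in-three instance with $m$ clauses and $\nu\le3m$ variables. Split the clauses into $r=\lfloor K/2\rfloor$ groups of size at most $\lceil m/r\rceil$. For each group, form the affine function

$$\ell(x)=\sum_{j\ge0}4^j\big(\text{number of true literals in clause }j\text{ of the group}-1\big).$$

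By uniqueness of base-4 expansions, $\ell(x)=0$ exactly when every clause of the group has one true literal. List $\ell$ and $-\ell$ for each group, and add the zero function if $K$ is odd. This gives $K$ functions

$$\ell_\theta(x)=\alpha_{\theta0}+\sum_i\alpha_{\theta i}x_i$$

with integer coefficients of magnitude $O(4^{m/r})$. Their minimum is 0 if $x$ is a solution, and at most $-1$ otherwise.

Let $b=2^{\nu+4}$. The diagram has a hidden variable $\Theta$ with $K$ values and binary children $x_1,\dots,x_\nu$, all observed at stage 1. Set

$$P(x_i=1\mid\theta)=\frac{b^{\alpha_{\theta i}}}{1+b^{\alpha_{\theta i}}},\qquad P(\theta)=\gamma\,b^{\alpha_{\theta0}}\prod_i(1+b^{\alpha_{\theta i}}),$$

where $\gamma$ normalizes the prior. Then $P(\theta,x)=\gamma\,b^{\ell_\theta(x)}$.

Let $J$ be a minimal conflict of size $h(M)$. Identify the values of $\Theta$ with pairs $(a',y)$, where $a'$ is a sequence of the first $H-1$ actions and $y\in J$. The variable $Y$ copies $y$. One more child $W$ of $\Theta$ is observed at stage $H$. It is blank if the actions taken equal $a'$, and it reveals $y$ otherwise. The only loss is $M(A_H,Y)$. The chance graph is a star centered at $\Theta$.

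Every action loses on some member of $J$. By minimality, for each $y\in J$ there is an action that loses on no other member. Thus $\varphi_M(u)=\min_{y\in J}u_y$ for $u$ supported on $J$. Since $|J|\ge2$, the optimal loss is zero when $y$ is revealed. It follows that

$$L^*=\sum_x\min_{a'}\min_{y\in J}P\big((a',y),x\big)=\gamma\sum_xb^{\min_\theta\ell_\theta(x)}.$$

This is at least $\gamma$ if the instance has a solution, and at most $\gamma2^\nu/b=\gamma/16$ otherwise. An estimate within a factor 2 separates the two cases.

For a fixed type, $s\le m^{O(1)}4^{m/r}$, and the construction takes time $m^{O(1)}2^{O(m/r)}$. Since $K\le3r$, an algorithm running in time $O(s^{cK})$ would decide the instance in time

$$m^{O(1)}\big(2^{O(m/r)}+2^{6cm}\big).$$

This contradicts the hypothesis when $c<c_1/6$ and $K^\circ$ is large enough, which proves (a).

For (b), add an initial choice between continuing as above and quitting. Quitting costs $\gamma/4$ and makes $W$ reveal $y$. If the instance has a solution, continuing costs at least four times the optimum. If it has none, quitting costs at least four times the optimum and is strictly positive. The first action therefore decides the instance. ∎

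The table with $M(a,y)=1$ exactly when $a=y$ has $h(M)=k_H$. For general losses, the exponent must therefore grow linearly with the number of action sequences. With $H$ binary decisions and fixed treewidth at least one, the best exponent is $\Theta(2^H)$ under the hypothesis.

**Corollary 1** *Assume the randomized exponential-time hypothesis. Fix any collection of types and any treewidth bound of at least one. The minimum expected loss of the corresponding diagrams has an FPRAS if and only if the orders of the types are bounded.*

**Proof.** Bounded order implies bounded $H$, so Theorem 2 gives an FPRAS. Conversely, an FPRAS achieves a factor 2 in time $O(s^\kappa)$ for one fixed $\kappa$. Theorem 3 then excludes every type with $K\ge\max(K^\circ,\kappa/c)$. ∎

## Related Work

Ortiz & Kaelbling (2000) and Kearns, Mansour, & Ng (1999) give additive guarantees that do not depend on treewidth. A relative guarantee needs some restriction on the model, since deciding whether a probability in a general belief network is positive is NP-hard (Cooper, 1990).

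Mauá, de Campos, & Zaffalon (2012) give a deterministic approximation scheme for maximizing expected utility when treewidth and domain sizes are bounded. They allow any number of decisions and do not assume perfect recall. Their decomposition must hold each decision together with its parents, so each decision sees a bounded number of variables. Our result covers unboundedly many observations and unbounded domains, and its error is relative to the loss.

Arenas et al. (2021a; 2021b) gave FPRASs for counting the words and trees accepted by nondeterministic automata. Meel & de Colnet (2025) obtained a much faster scheme for words by reusing samples. They also treated grammars and decomposable circuits (Meel & de Colnet, 2024), which have no common tree and are not covered by Theorem 1.

The closest algorithm we know is that of Bhattacharyya et al. (2026). They approximate the total variation distance between mixtures of product distributions by repeatedly extending a weighted list of partial assignments and sparsifying it with Lewis weights. Feng, Liu, & Liu (2024) and Fu (2026) use deterministic compression for related distances. Each of these counting and distance problems is a single sum of an efficiently computable summand. We are not aware of an earlier scheme that handles sums nested as in (2), where the summand is itself hard to compute and the stages are interleaved arbitrarily along the tree.

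Several ingredients are borrowed. Merging and resampling along a tree is the pattern of divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017). Sampling an item according to its largest share of a family of sums is sensitivity sampling (Langberg & Schulman, 2010). Rounding to a geometric grid is standard in approximation schemes, including that of Mauá et al. Packing one-in-three clauses into moderately large integers follows Pătraşcu & Williams (2010). The main new step is Lemma 2, which shows that coarse factorizations are preserved by both combining and summing, with factors that remain in the class.

## Summary and Conclusion

For diagrams with perfect recall, bounded treewidth and bounded order, sampling minimizes a nonnegative expected loss to any relative accuracy in polynomial time. Neither the number of observed variables, their arrangement into stages, nor the rarity of the loss affects the degree of the polynomial. Under the randomized exponential-time hypothesis, the order determines that degree up to a constant factor.

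The polynomials are large, and we have not tested the method empirically. Lemma 2 lists every possible scale for every argument, so a practical version would need to identify the few scales that matter in a given diagram.
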